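\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\II}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}

\title{An Energy Identity for the Nonholonomic Geometric PID Controller
and Convergence of Its Bounded Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seshan, Banavar, Maithripala and Mahindrakar proposed a geometric PID
controller for set point regulation of nonholonomic mechanical systems on Lie
groups. We give a short proof of their convergence theorem from an exact
energy identity. The gains need only be positive with $k_Pk_D>k_I$, which their
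gain conditions imply. If the projected gradient of the nonnegative error
function has only zeros that are nondegenerate along the constraint
distribution, then every trajectory with bounded configuration converges to a
single equilibrium. This covers all trajectories when the group is compact or
the error function is proper. The original statement leaves boundedness
implicit, and we show that it cannot be dropped.

\medskip\noindent
\emph{Key words:} PID control; nonholonomic systems; invariance principle.
\end{abstract}

\section{Introduction}

A PID controller with positive gains $k_P,k_D,k_I$ stabilizes a unit mass on a
line exactly when $k_Pk_D>k_I$. For a mechanical system on a Lie group $G$, the
position error is replaced by the gradient of an error function $V$, and the
integrator by a covariant differential equation. This construction is due to
Maithripala and Berg \cite{MB}. Constrained systems were considered in
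\cite{MMB}, and Seshan, Banavar, Maithripala and Mahindrakar \cite{SBMM} gave
the controller studied here, in which the gradient and the integrator are both
confined to the constraint distribution $D$.

The main theorem of \cite{SBMM} asserts that, for a $D$-polar Morse function
$V$ and suitable gains, trajectories starting in a compact set $\chi_0$
converge to an equilibrium, and that all trajectories do so if $G$ is compact.
Its proof uses a Lyapunov function with six terms and four free parameters, and
requires two $3\times3$ quadratic forms to be definite, for which the reader is
sent to \cite{MB}. These forms involve a gradient bound $\lambda$ and a Hessian
bound $\mu$, whose existence in the constrained case is assumed.

The proof given here has three steps:
\begin{enumerate}
\item The derivative and integral terms are merged into one variable $w$. This
gives an energy $W$ with $\dot W=-k_D|w|^2$.
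\item The invariance principle shows that bounded trajectories approach the set
of equilibria.
\item Integration by parts shows that each of them has only one limit point.
\end{enumerate}
The first two steps take a few lines and replace the whole Lyapunov analysis of
\cite{SBMM}, with no parameters to tune and no use of $\lambda$ or $\mu$. The
third has no counterpart there. It is needed for convergence to a point, since
the equilibria of a constrained system are not isolated. The gains need only be
positive with $k_Pk_D>k_I$.

Two points in the statement of \cite{SBMM} have to be made precise. First, its
estimates apply only while the trajectory remains in $\chi_0$. On a noncompact
group, merely starting in $\chi_0$ is not enough, and the literal statement is
false. We prove convergence whenever the configuration stays in some compact
set. This condition is necessary for convergence, and it is automatic if $G$ is
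compact or $V$ is proper. Second, the Hessian in the nondegeneracy hypothesis
is taken to be the derivative of the projected gradient, as it is in the
definition of $\mu$ in \cite{SBMM}. With the ambient Hessian instead, the
statement is false even on a torus. Both counterexamples are in
Section~\ref{sec:nec}.

The closest earlier argument that we know is that of Zhang, Sarlette and Ling
\cite[Propositions 1 and 2]{ZSL}. They combine an error function plus squares
with the invariance principle, and need no Hessian bound. Their systems are
unconstrained, and their PID law is a different one, which integrates the whole
PD command. In Euclidean space, exact gain regions of Routh--Hurwitz type for
nonlinear plants were obtained by Zhao and Guo \cite{ZG} and by Zhao, Zhu and
Guo \cite{ZZG}. Our variable $w$ is, up to sign, a special case of the one in
\cite[Eq.~(4.12)]{ZZG}. In the third step, differentiating the product of a
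velocity and a gradient is a standard device for damped gradient systems; see
\cite{HJ}.

\section{Classical PID control in Euclidean space}\label{sec:euc}

Consider $\ddot x=-k_Px-k_D\dot x-k_Iz$, $\dot z=x$. Its characteristic
polynomial is $s^3+k_Ds^2+k_Ps+k_I$. By the Routh--Hurwitz criterion, all
solutions tend to zero if and only if
\begin{equation}\label{RH}
k_D>0,\qquad k_I>0,\qquad k_Pk_D>k_I .
\end{equation}
Assume \eqref{RH} from now on, and put
\[
\beta=\frac{k_I}{k_D}>0,\qquad a=k_P-\beta>0 .
\]
In terms of $w=\dot x+\beta z$, the equations become
\[
\dot x=-\beta z+w,\qquad \dot z=x,\qquad \dot w=-ax-k_Dw .
\]
Thus $(x,z)$ is an undamped oscillator, with energy
$\frac12x^2+\frac\beta2z^2$, that exchanges energy with the damped variable
$w$. This exchange does not depend on the potential being quadratic or on the
space being flat, and so it carries over to the general case.

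\section{Preliminaries and notation}

As in \cite{SBMM}, a constrained mechanical system $(G,\cdot,\II,D)$ consists
of a Lie group $G$ with identity $e$, a left invariant positive semidefinite
metric $\II$, and a smooth distribution $D$ of constant rank on which
$\II:TG\to T^*G$ is injective. Hence $\ip{\xi}{\eta}=\II(\xi,\eta)$ is positive
definite on $D$, and we write $|\cdot|$ for its norm. The connection $\nabla$
is compatible with $\II$. The map $P_{D^*}$ projects onto $D^*=\II(D)$ along
the annihilator of $D$, in which the constraint forces lie. In particular, it
does not change the values of a covector on $D$.

Only the part of $\nabla$ along $D$ will matter. This is the usual constrained
connection \cite{BL}. For a vector field $X$ and a section $Y$ of $D$, define
the section $\nabla^D_XY$ of $D$ by
\[
\ip{\nabla^D_XY}{Z}=(\II\nabla_XY)(Z)\qquad\text{for all sections $Z$ of $D$.}
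\]
This makes sense even if $\II$ is singular on $TG$. Compatibility of $\nabla$
with $\II$ gives
\[
X\ip{Y}{Z}=\ip{\nabla^D_XY}{Z}+\ip{Y}{\nabla^D_XZ}.
\]
A prime will denote the $\nabla^D$-derivative along a trajectory.

We use LaSalle's invariance principle \cite{LaSalle} in the following form.
\emph{Suppose that a forward trajectory of a smooth vector field stays in a
compact set, and that $W$ is a smooth function with $\dot W\le0$. Then the
trajectory exists for all $t\ge0$ and approaches its $\omega$-limit set, which
is nonempty, compact, invariant and contained in $\{\dot W=0\}$.}

\section{The PID control scheme}

Let $g_r$ be a constant set point and $E=g_r^{-1}g$ the error. Left translation
by $g_r^{-1}$ preserves the metric, and we describe the whole system, including
$D$, in the variable $E$. Let $V$ be a smooth function on $G$. With velocity
error $\zeta_E=E^{-1}\cdot\dot E$ and integral error $\zeta_I$, the closed-loop
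system of \cite{SBMM} is
\begin{equation}\label{source}
\begin{aligned}
P_{D^*}(\II\nabla_{\zeta_E}\zeta_E)&=-k_PP_{D^*}dV-k_D\II\zeta_E-k_I\II\zeta_I,\\
P_{D^*}(\II\nabla_{\zeta_E}\zeta_I)&=P_{D^*}dV .
\end{aligned}
\end{equation}
Here all terms are left translated to the identity, and the vectors
$v=E\cdot\zeta_E$ and $z=E\cdot\zeta_I$ are constrained to lie in $D$.

Let $p=P_D\grad V$ be the projected gradient, that is, the section of $D$ with
$\ip{p}{\xi}=dV(\xi)$ for all $\xi\in D$. Evaluating \eqref{source} on vectors
of $D$ gives the equivalent system
\begin{equation}\label{cl}
\dot E=v,\qquad v'=-k_Pp-k_Dv-k_Iz,\qquad z'=p .
\end{equation}
This is a smooth vector field on the bundle $D\oplus D$. Its set of equilibria
is
\[
C=\{(E,0,0): p(E)=0\}.
\]

\section{Convergence analysis}

\subsection{$D$-critical points}

The Hessian of $V$ along $D$ is the smooth bundle map
\[
H:D\to D,\qquad H\xi=\nabla^D_\xi p .
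\]
Along a trajectory we therefore have $p'=Hv$. At a zero of $p$, sections $X,Y$
of $D$ satisfy $\ip{HX}{Y}=X\ip{p}{Y}=X(YV)$. This bilinear form need not be
symmetric.

\begin{defn}[after \cite{SBMM}]\label{def}
The zeros of $p$ are the \emph{$D$-critical points} of $V$. The function $V$ is
\emph{$D$-polar Morse} if $V\ge V(e)=0$ and $H$ is invertible at every
$D$-critical point.
\end{defn}

We call $V$ \emph{proper} if its sublevel sets are compact. A trajectory has
\emph{bounded configuration} if $E(t)$ stays in a compact subset of $G$ on its
maximal forward interval of existence.

\subsection{The main result}

In the next three lemmas, $V$ is $D$-polar Morse and the gains satisfy
\eqref{RH}. As in Section~\ref{sec:euc}, put $w=v+\beta z$. Then \eqref{cl}
gives
\begin{equation}\label{w}
v'=-k_Pp-k_Dw,\qquad w'=-ap-k_Dw .
\end{equation}
Define the nonnegative function
\[
W=a\Big(V(E)+\frac\beta2|z|^2\Big)+\frac12|w|^2 .
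\]

\begin{lemma}\label{energy}
Along every trajectory, $\dot W=-k_D|w|^2$.
\end{lemma}

\begin{proof}
$\dot W=a\ip{p}{v+\beta z}+\ip{w}{-ap-k_Dw}=-k_D|w|^2$.
\end{proof}

\begin{lemma}\label{set}
A trajectory with bounded configuration exists for all $t\ge0$, stays in a
compact subset of $D\oplus D$, and has its $\omega$-limit set in $C$.
\end{lemma}

\begin{proof}
The inequality $W\le W(0)$ bounds $z$ and $w$, and hence $v$. So the invariance
principle applies, and $w\equiv0$ along every trajectory in the limit set.
There \eqref{w} gives $p\equiv0$, and so $Hv=p'\equiv0$. Since $H$ is
invertible where $p=0$, we get $v\equiv0$. Finally $z=(w-v)/\beta\equiv0$.
\end{proof}

This already proves convergence to the set $C$. It remains to exclude an
endless drift along $C$.

\begin{lemma}\label{point}
Along a trajectory with bounded configuration, $E(t)$ converges.
\end{lemma}

\begin{proof}
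By Lemma~\ref{set}, $p\to0$, and $H$ is invertible on a compact neighbourhood
$K$ of the set of limit points of $E(t)$. Shift time so that $E(t)\in K$ for
$t\ge0$. The vectors $p,v,w$ are bounded, as is every smooth tensor field on
$K$. The constants in $O(\cdot)$ below do not depend on $t$ or $T$. Put
$q=H^{-1}p$. Since $p'=Hv$,
\begin{equation}\label{q}
|q|=O(|p|),\qquad q'=v+(\nabla^D_vH^{-1})p=v+O(|p||v|).
\end{equation}

We first show that $p$ and $v$ are square integrable. By \eqref{w} and
\eqref{q},
\begin{align*}
\frac{d}{dt}\ip{w}{p}&=-a|p|^2+O\big(|w|(|p|+|v|)\big),\\
\frac{d}{dt}\ip{q}{v}&=|v|^2+O\big(|p|(|p|+|v|+|w|)\big).
\end{align*}
Let $\|\cdot\|$ be the norm of $L^2(0,T)$, and let $N=1+\|p\|+\|v\|$.
Lemma~\ref{energy} gives $\|w\|^2\le W(0)/k_D$. Integrate the two relations
over $[0,T]$. Their left sides contribute $O(1)$, so the Cauchy--Schwarz
inequality yields
\[
\|p\|^2=O(N),\qquad \|v\|^2=O(1+\|p\|N)=O(N^{3/2}).
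\]
Hence $N^2=O(N^{3/2})$, and $N$ is bounded independently of $T$. In particular,
$\int_0^\infty|p||v|\,dt<\infty$.

Now let $f$ be any smooth function on $G$, with projected gradient $F$. By
\eqref{q},
\[
\frac{d}{dt}\big(f(E)-\ip{F}{q}\big)
=\ip{F}{v-q'}-\ip{\nabla^D_vF}{q}=O(|p||v|).
\]
The right side is integrable and $q\to0$, so $f(E(t))$ converges. Smooth
functions separate points, so $E(t)$ has only one limit point in the compact
set $K$.
\end{proof}

\begin{thm}\label{main}
Let $(G,\cdot,\II,D)$ be a constrained mechanical system with a constant set
point. Let $V$ be $D$-polar Morse in the sense of Definition~\ref{def}, and let
\[
k_D>0,\qquad k_I>0,\qquad k_Pk_D>k_I .
\]
Then a trajectory of the closed-loop system \eqref{source} converges to a
single point of $C$ if and only if it has bounded configuration. This is the
case whenever the set $\{V\le W(0)/a\}$ is compact. In particular, if $G$ is
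compact or $V$ is proper, every trajectory converges to a point of $C$.
\end{thm}

\begin{proof}
If the configuration is bounded, then $p,v,z\to0$ by Lemma~\ref{set}, and $E$
converges by Lemma~\ref{point}. The converse is immediate. The remaining claims
follow from $aV(E(t))\le W(t)\le W(0)$.
\end{proof}

\begin{cor}[the gains of \cite{SBMM}]
Let the system and $V$ be as in Theorem~\ref{main}. In place of \eqref{RH},
suppose that, for some $\lambda,\mu>0$, $0<\kappa<2/\mu$ and
$\delta=\kappa\mu-1$,
\begin{gather*}
k_D>0,\qquad 0<k_I<\frac{k_D^3(1-\delta^2)}{\mu},\\
k_P>\max\Bigg[2\kappa k_D^2,\ \frac{\lambda k_I^2}{2k_D^4}
\Bigg(1+\sqrt{1+\frac{4k_D^3}{\lambda k_I^3}\big(k_I^2+4\kappa^2k_D^6\big)}\Bigg)\Bigg].
\end{gather*}
Then the conclusions of Theorem~\ref{main} hold. Thus every trajectory that
remains in a compact set $\chi_0$ converges to a point of $C$, and every
trajectory does so if $G$ is compact or $V$ is proper.
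\end{cor}

\begin{proof}
We have $(1-\delta^2)/\mu=\kappa(2-\kappa\mu)<2\kappa$. Hence
$k_I<2\kappa k_D^3<k_Pk_D$.
\end{proof}

\begin{rem}
Expanding the square gives
$W=(k_P-\beta)V+\frac12|v|^2+\beta\ip{v}{z}+\frac12\beta k_P|z|^2$. The
Lyapunov function of \cite{SBMM} gives $V$ the weight $k_P$, and also contains
multiples of $\ip{p}{v}$ and $\ip{p}{z}$. Differentiating those two terms is
what brings the Hessian into its gain conditions. With the weight $k_P-\beta$,
they are not needed.
\end{rem}

\subsection{Necessity of the hypotheses}\label{sec:nec}

The linear system of Section~\ref{sec:euc} satisfies the hypotheses of
Theorem~\ref{main}, so the gain region in that theorem cannot be enlarged. The
next two examples justify the two points made in the introduction. Each works
for all gains satisfying \eqref{RH}, and hence for those of \cite{SBMM}.

\paragraph{Escape to infinity.}
Take $G=\R$ with unit mass, $D=T\R$ and $V=1-e^{-x^2/2}$. This function is
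$D$-polar Morse. It satisfies $p^2\le2V$ and $|H|\le1$ everywhere, so the
bounds $\lambda=\mu=1$ of \cite{SBMM} hold however large $\chi_0$ is. Start at
$x=0$, $v=k_P+2$ and $z=-v/\beta$, so that $w(0)=0$. As long as $v\ge1$, we
have $x\ge0$, $p\ge0$ and
\[
\int_0^tp\,ds\le\int_0^tpv\,ds=V(x(t))\le1 .
\]
Then $z(t)\le z(0)+1$ and $w(t)=-a\int_0^te^{-k_D(t-s)}p\,ds\ge-a$. Therefore
\[
v=w-\beta z\ge-a+(k_P+2)-\beta=2 .
\]
By continuity $v$ never falls to $1$, and $x(t)\to\infty$. So starting in a
compact set does not imply convergence.

\paragraph{The ambient Hessian.}
Take the flat torus $G=(\R/2\pi\mathbb Z)^3$ and
$V=\sum_i(1-\cos\theta_i)$. The closed curve $\Gamma=\{\theta_3=0,\ V=1/2\}$
lies in the open set
\[
U=\{\cos\theta_i>0\text{ for all }i,\ (\theta_1,\theta_2)\ne(0,0)\}.
\]
Choose a smooth function $\phi$, supported in $U$ and equal to $1$ on $\Gamma$.
Let $D$ be spanned by the nowhere vanishing field
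\[
X=(-\phi\sin\theta_2,\ \phi\sin\theta_1,\ 1-\phi).
\]
The ambient Hessian $\nabla dV=\operatorname{diag}(\cos\theta_i)$ is positive
definite on $U$. Outside $U$ we have $X=(0,0,1)$, so a $D$-critical point there
has $\sin\theta_3=0$ and $\nabla dV(X,X)=\pm1$. Thus $\nabla dV$ is
nondegenerate on $D$ at every $D$-critical point.

However, $X$ is tangent to $\Gamma$ and $V$ is constant on $\Gamma$, so $p=0$
there. Traverse $\Gamma$ at constant nonzero speed, with $z=-v/\beta$. Since
$D$ has rank one and $|v|$ is constant, $v'=z'=0$. This is a nonconstant
periodic solution of \eqref{cl}.

\begin{rem}
The proof of Lemma~\ref{set} obtains $p\equiv0$ on the limit set before it uses
$H$. So for any smooth $V\ge0$ and gains satisfying \eqref{RH}, a bounded
configuration still approaches the set of $D$-critical points, although it need
not come to rest.
\end{rem}

\section{Example: the wheeled mobile robot}

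The robot considered in \cite{SBMM} has $G=\R^2\times\mathbb S^1$ with the flat
metric, and $V=\frac12(x^2+y^2)+1-\cos\theta$. The distribution $D$ has the
orthonormal frame $X_1=\cos\theta\,\partial_x+\sin\theta\,\partial_y$,
$X_2=\partial_\theta$. Since $X_1V=x\cos\theta+y\sin\theta$ and
$X_2V=\sin\theta$, the $D$-critical points are given by $x=0$ and
$\theta\in\{0,\pi\}$. At these points
\[
\big(X_i(X_jV)\big)_{i,j}=
\begin{pmatrix}1&0\\ y\cos\theta&\cos\theta\end{pmatrix},
\]
which has determinant $\pm1$. So $V$ is $D$-polar Morse, and it is proper.

By Theorem~\ref{main}, for any gains satisfying \eqref{RH} and any initial
state in $D\oplus D$, the robot converges to rest at one configuration
$(0,y_*,\theta_*)$ with $\theta_*\in\{0,\pi\}$. This includes the gains
$k_P=20$, $k_D=2$, $k_I=0.5$ simulated in \cite{SBMM}. The conclusion is global
although $G$ is not compact and $H$ is unbounded.

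\section{Conclusion and future work}

For a $D$-polar Morse error function and positive gains with $k_Pk_D>k_I$, the
identity $\dot W=-k_D|w|^2$ leads to convergence of every trajectory with
bounded configuration, and so of every trajectory on a compact group. Like the
main theorem of \cite{SBMM}, the result concerns a constant set point without
disturbances, and does not say which equilibrium is reached. Natural further
questions are:
\begin{enumerate}
\item Which points of $C$ are reached from typical initial states, and at what
rate?
\item Does a similar identity hold for moving references or in the presence of
disturbance forces?
\end{enumerate}

\end{document}
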